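# Tight Long-Horizon Sample Bounds for Approximating Myopic and Rolling-Horizon Inventory Policies

Claude

*Autonomous unpublished manuscript*

We study the $T$-period backlogging inventory model with independent nonnegative demands of finite mean, constant holding and penalty costs $h,b>0$, and no lead time or ordering cost. Levi, Roundy and Shmoys showed that $O(\log T)$ samples per period suffice to come within a factor $1+\epsilon$ of the cost of the myopic policy. We prove that this logarithm is necessary, even when the myopic policy is known to be optimal.

More generally, consider the rolling-horizon policy that plans $k$ periods at a time, and let $\kappa=(b+kh)/\min(b,h)$. Matching its cost within $1+\epsilon$ with probability $1-\delta$ takes $\Theta(\kappa\epsilon^{-2}\log(T/\delta))$ samples per period, provided that $\epsilon\le1/8$, $\delta\le1/4$ and $T$ exceeds a fixed power of $\kappa/\epsilon$. When $T\to\infty$ with the other parameters fixed, we find the exact coefficient of $\log T$ if $k=1$, $b\le h$, or $b\ge(1+\epsilon)kh$. In the remaining range we find it up to replacing $\epsilon$ by $(1+1/k)\epsilon$. The upper bounds are attained by sample average approximation with a slightly reduced backlogging penalty.

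*Key words:* inventory; sampling; lower bounds; myopic policies; rolling horizon

---

## 1. Introduction

In this paper, we ask how much demand data is needed to do as well as a short-sighted planner who knows the demand distributions. In each of $T$ periods an order is placed and a random demand is then observed. Leftover units cost $h$ each and backlogged units cost $b$ each. The *rolling-horizon policy with window $k$* solves, in each period, the problem made up of the next $k$ periods and carries out the first decision. The case $k=1$ is the *myopic policy*.

Levi, Roundy and Shmoys [11, Section 4] gave a sampling-based policy whose expected cost is, with probability $1-\delta$, at most $1+\epsilon$ times that of the myopic policy. It uses $18\kappa^2\epsilon^{-2}\log(2T/\delta)$ samples per period, whatever the demand distributions. The term $\log T$ comes from a union bound, and one might expect that averaging over the periods would remove it.

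We show that it cannot be removed. Suppose that a demand of 2 or 3 units is followed by a sure demand of 2 units, and then by a long stretch with no demand. Whether to stock the third unit appears to be an ordinary newsvendor decision. However, the first demand might also equal 0, with a probability too small to rule out. A planner who stocks two units then loses little, whereas one who stocks three carries a unit through the entire stretch. About $\sqrt T$ such stretches, each of length about $\sqrt T$, force any procedure to make one-sided errors with probability as small as $T^{-1/2}$.

This construction is essentially the worst case, and it extends to every window. Let $N^*$ be the least sufficient number of samples per period, for the model and benchmark of Section 2. We prove that
$$N^*=\Theta\big(\kappa\epsilon^{-2}\log(T/\delta)\big)$$
for $\epsilon\le 1/8$, $\delta\le1/4$ and $T\ge(\kappa/\epsilon)^C$, where $C$ is an absolute constant. For fixed $h,b,k$, $\epsilon\le1$ and $\delta\le1/4$, we also prove that, as $T\to\infty$,
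$$\frac{(1-o(1))\log T}{2I((1+1/k)\epsilon)}\le N^*\le\frac{(1+o(1))\log T}{2I(\epsilon)}.$$
Here $I$ is a minimum Kullback–Leibler divergence between distributions on at most three points. The upper bound is exact if $k=1$, $b\le h$, or $b\ge(1+\epsilon)kh$. The rolling-horizon policy is optimal in all of our hard instances. Hence the same bounds describe the problem of finding a *near-optimal* policy when $k$ periods of look-ahead are known to suffice.

The upper bound rests on two structural results. First, any base-stock levels lying between the rolling-horizon levels for the penalties $b/(1+\epsilon)$ and $b$ lose at most a factor $1+\epsilon$, with no accumulation over time (Lemma 4.1). Second, only about $\sqrt T$ periods of any instance can be ones in which a moderate overstock is disastrous (Lemma 4.3). The second result gives the factor $1/2$, which a union bound misses.

We now turn to earlier work. For the single-period problem, Levi, Perakis and Uichanco [10] reduced the factor $\kappa^2$ of [11] to $\kappa$, Cheung and Simchi-Levi [3] proved a lower bound, and Besbes and Mouchtaki [1] determined the minimax expected relative regret. For $k=1$, the order of our upper bound is what one obtains by combining the methods of [10] and [11].

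Recent multiperiod results concern additive error and bounded demands. Xie, Ma and Xin [15] showed that the number of sample paths needed for a given error per period does not grow with $T$. Qin, Simchi-Levi and Zhu [13] and Han, Fan, Zhang and Zhou [5] proved lower bounds in that setting. These results do not give a relative guarantee, since the optimal cost can be much smaller than $T$. Blocks in which a sure demand clears the stock left by a random one appear in [13], without the rare event and the empty stretch. Deliberately biased sample approximations are used in [5, 11].

Conditions under which myopic or finite look-ahead decisions are optimal, and the monotonicity of base-stock levels in the planning horizon, are classical [2, 12, 14]. We know of no earlier lower bound that grows with $T$ for approximating these policies. Our proofs borrow the stopping interpretation of marginal costs [8], marginal holding-cost accounting [9], Hoeffding's averaging argument [6], a dual form of the divergence [7], and the change of measure behind Stein's lemma [4].

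Section 2 defines the model and the exponent $I$. Section 3 proves the lower bound, and Section 4 analyzes the algorithm. Section 5 establishes the properties of $I$.

## 2. Rolling-Horizon Model

The demands $D_1,\dots,D_T$ are independent and nonnegative, with finite means and CDFs $F_t$. Write $D_{[t,s]}=D_t+\dots+D_s$, with empty sums equal to zero. Starting from $X_1=0$, a nonanticipating policy $\pi$ chooses $Y_t\ge X_t$, and $X_{t+1}=Y_t-D_t$. Its expected cost under a penalty $\beta$ is
$$J_\beta(\pi)=\sum_{t=1}^TE\big[h(Y_t-D_t)^++\beta(D_t-Y_t)^+\big].$$
The true cost is $J=J_b$. We identify a vector $S$ with the base-stock policy $Y_t=\max(X_t,S_t)$. Throughout, logarithms are natural and
$$m=\min(b,h),\qquad \kappa=(b+kh)/m\ge k+1.$$

### 2.1 Marginal Costs

For a last period $e$, let $g^\beta_{e+1,e}=0$ and
$$g^\beta_{t,e}(y)=E\Big[-\beta\,\mathbb 1(D_t>y)+\mathbb 1(D_t\le y)\big(h+g^\beta_{t+1,e}(y-D_t)^+\big)\Big].\tag{1}$$
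This is the right-hand derivative of the optimal cost over $[t,e]$ after ordering up to $y$. The smallest optimal base-stock level in period $t$ for that problem is the first point at which it is nonnegative [11, Section 3.1]. Put
$$g_t^\beta=g^\beta_{t,\min(t+k-1,T)},\qquad R_t^\beta=\min\{y:g_t^\beta(y)\ge0\}\ge 0.$$
The rolling-horizon policy is $R=R^b$.

Equation (1) describes a stopping problem. A unit starts period $t$ at height $y$. If the demand exceeds its height, the unit is *used* and the process ends. Otherwise it is *held*, its height drops by the demand, and we may stop or continue. We must stop after period $e$. Let $L$ be the number of periods in which the unit is held, and let $M$ indicate that it is used. Backward induction gives the following.

**Fact 2.1** *The function $g^\beta_{t,e}(y)$ is the maximum of $E[hL-\beta M]$ over stopping rules. It is right-continuous and nondecreasing in $y$, nondecreasing in $e\ge t$, and nonincreasing in $\beta$. Moreover,*
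$$hF_t(y)-\beta(1-F_t(y))\le g_t^\beta(y)\le khF_t(y)-\beta(1-F_t(y)).\tag{2}$$

A *procedure* receives $N$ independent samples of each $D_t$ and returns a policy $\pi$. Both may be randomized, and $\pi$ need not be a base-stock policy. The procedure *succeeds* if $J(\pi)\le(1+\epsilon)J(R)$. We define $N^*$ as the least $N$ for which some procedure succeeds with probability at least $1-\delta$ on every instance. Thus $N^*$ counts sample paths. We do not study uneven allocations of a total budget, or running time.

### 2.2 An Error Exponent

Let $\mathcal L$ be one of the sets $\{0,1\}$, $\{0,k\}$ and $\{0,1,k\}$. The point $0$ stands for a unit that is used at once, and a point $l>0$ for a unit that is held for $l$ periods. Put $z_\beta(l)=hl-\beta\,\mathbb 1(l=0)$. For distributions $p,q$ on $\mathcal L$, let $\mathrm{KL}(p\|q)=\sum_l p(l)\log(p(l)/q(l))$.

**Definition 2.2** *For $\epsilon>0$, let*
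$$I_{\mathcal L}(\epsilon)=\min\{\mathrm{KL}(p\|q):\ E_pz_{b/(1+\epsilon)}\le0,\ \ E_qz_b\ge0\},\qquad I=I_{\{0,1,k\}}.$$

Under $p$ the unit is worth ordering by a margin of $1+\epsilon$, whereas under $q$ it is not worth ordering. Clearly $I\le I_{\mathcal L}$. The next lemma is proved in Section 5.

**LEMMA 2.1** *Let $\beta=b/(1+\epsilon)$.*

*(i) $I_{\mathcal L}$ is finite, continuous and nondecreasing. The minimum is attained, and each minimizing pair satisfies $p\le\kappa q$.*

*(ii) $I(\epsilon)\ge\epsilon^2/(24\kappa)$ for $\epsilon\le1$, and $I(\epsilon)\le4\epsilon^2/\kappa$ for $\epsilon\le1/2$. As $\epsilon\to0$, we have $I(\epsilon)\sim\epsilon^2/(2V)$, where*
$$V=\begin{cases}(b+kh)^2/(bkh),& b\le h,\\ (b+h)^2(b+kh)^2/(4b^2kh^2),& h\le b\le kh,\\ (b+h)^2/(bh),& b\ge kh.\end{cases}$$

*(iii) There are $\lambda,\mu\ge0$ such that $e^{I(\epsilon)-\mu z_\beta(l)}\le1-\lambda z_b(l)$ for $l\in\{0,1,k\}$.*

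*(iv) For $j\in\{1,k\}$,*
$$I_{\{0,j\}}(\epsilon)=\log\frac{b+jh}{\beta+jh}-\frac{\beta\log(1+\epsilon)}{\beta+jh}.\tag{3}$$
*If $kh\le\beta$ then $I(\epsilon)=I_{\{0,1\}}(\epsilon)$, and if $b\le h$ then $I(\epsilon)=I_{\{0,k\}}(\epsilon)$.*

## 3. A Lower Bound

Fix $0<\epsilon,\gamma\le1$ and assume that $T\ge(100\kappa/(\gamma\epsilon))^4$. Write $\mathcal L=\{0,i,j\}$ with $1\le i\le j$, where $i=j$ if $\mathcal L$ has two points. Let
$$\bar\epsilon=\begin{cases}(1+\gamma)\epsilon,&i=j,\\(1+\gamma)(1+1/k)\epsilon,&i<j.\end{cases}$$
Let $(p,q)$ attain $\bar I=I_{\mathcal L}(\bar\epsilon)$, and set
$$\eta=\frac{\gamma\epsilon^2}{48\kappa},\qquad\rho=\frac{\gamma\epsilon}{800\kappa},\qquad K=\Big\lfloor\frac{\gamma\epsilon\sqrt T}{28\kappa}\Big\rfloor,\qquad H=\Big\lfloor\frac TK\Big\rfloor.$$
These choices and Lemma 2.1(ii) give
$$4\rho K\ge1,\qquad H\ge\frac{8\kappa K}{\gamma\eta}\ge k+1,\qquad-\log(1-\eta)\le\gamma\bar I.\tag{4}$$

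The horizon consists of $K$ blocks of $H$ periods, and any remaining periods have zero demand. Only the first demand of a block is random. There is one unit of demand at position $i+1$ and one at position $j+1$, which makes two units at that position if $i=j$. All other demands are zero.

Encode $l=0$ as a first demand of 3, $l=i$ as a first demand of 2, and, if $j>i$, $l=j$ as a first demand of 1. A unit of height $y\in[2,3)$ is then held for exactly $l$ periods before it is used. Each block has one of two types.

- In a *safe* block, $l$ has distribution $p$.
- In a *risky* block, the first demand is 0 with probability $\eta$, and otherwise $l$ has distribution $q$.

**LEMMA 3.1** *For every assignment of types, the policy $R$ is optimal.*

PROOF. In a period with a sure demand $d$, the base-stock level is $d$ for every horizon. Consider the first period $t$ of a block. Let $y_0=3$ if the block is safe and $y_0=2$ if it is risky. In both cases $g_t^b(y_0)\ge0$. In the risky case this holds because $g^b_t(2)=(1-\eta)E_qz_b+\eta kh$.

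A unit of height $y<y_0$ is used by position $j+1\le k+1$, at a time that is known once the first demand is seen. If it is not used at once, the best rule stops just before that time. Hence $g^b_{t,T}(y)=g^b_t(y)$ for $y<y_0$. Since also $g^b_{t,T}(y_0)\ge0$, the rolling-horizon level equals the optimal level. □

Define
$$\Gamma=bp(0)-hE_pl,\qquad c=hE_pl+h\,p(j)\,\mathbb 1(i<j).$$
Here $c$ is the cost of a safe block if we first order up to 3 and later order up to the sure demands. If $i<j$, then $c\le(1+1/k)hE_pl$. The constraint on $p$ reads $(1+\bar\epsilon)hE_pl\le bp(0)$. Since $E_pl\ge1-p(0)$, it implies $bp(0)\ge bh/(b+h)\ge m/2$. Consequently,
$$(1+\gamma)\epsilon c\le\Gamma,\qquad\epsilon m/4\le\Gamma\le b.\tag{5}$$

Let $\omega(y)=\min(1,(y-2)^+)$. For a given policy, let $\omega_r$ be the expectation of $\omega(Y_t)$ in the first period $t$ of block $r$. Call the block *stocked* if $\omega_r\ge\gamma/8$. Since the policy is nonanticipating, $\omega_r$ depends only on the policy and on the types of blocks $1,\dots,r-1$.

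**LEMMA 3.2** *Suppose that at most $8\rho K$ blocks are risky and that $J(\pi)\le(1+\epsilon)J(R)$. Then at least $\gamma K/8$ blocks are stocked, and none of them is risky.*

PROOF. Let $n$ be the number of risky blocks. A risky block costs at most $3b$ if we order nothing in its first period and order up to the sure demands afterwards. By Lemma 3.1, $J(R)\le(K-n)c+3bn$.

Any policy that starts a block at level $y$ pays, in expectation, at least
$$\psi(y)=E\Big[b(D_1-y)^++h\sum_{s=1}^H(y-D_{[1,s]})^+\Big]$$
in that block, where periods are numbered within the block. For a safe block, $\psi$ is convex, has slope $-\Gamma$ on $[2,3]$, and attains its minimum $c$ at 3. Thus $\psi(y)\ge c+\Gamma(1-\omega(y))$. For a risky block, the event $D_1=0$ gives $\psi(y)\ge\eta hH\omega(y)$. Therefore
$$\Gamma\sum_{r\text{ safe}}(1-\omega_r)+\eta hH\sum_{r\text{ risky}}\omega_r\le\epsilon cK+6bn.$$
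By (4) and (5), we have $\epsilon c/\Gamma\le1-\gamma/2$, $b/\Gamma\le4\kappa/\epsilon$ and $\eta hH/\Gamma\ge8K/\gamma$. Divide by $\Gamma$ and add $\sum_{r\text{ risky}}(1-\omega_r)\le n$. Since $25\kappa n/\epsilon\le\gamma K/4$, we obtain
$$\sum_{r=1}^K\omega_r\ \ge\ \frac{\gamma K}4+\frac{8K}\gamma\sum_{r\text{ risky}}\omega_r.$$
A stocked risky block would make the right-hand side exceed $K$. Blocks that are not stocked contribute at most $\gamma K/8$ to the left-hand side, so at least $\gamma K/8$ blocks are stocked. □

**THEOREM 3.1** *Let $0<\epsilon,\gamma\le1$, $0<\delta\le1/4$ and $T\ge(100\kappa/(\gamma\epsilon))^4$. Suppose that a procedure succeeds with probability at least $1-\delta$ on every instance with demands in $\{0,1,2,3\}$ for which $R$ is optimal. Then, for each choice of $\mathcal L$ and an absolute constant $C_0$,*
$$(1+2\gamma)\,N\,I_{\mathcal L}(\bar\epsilon)\ \ge\ \log\frac{\sqrt T}\delta-\frac{C_0}{\gamma^2}\log\frac\kappa\epsilon.$$

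PROOF. Make each block risky independently with probability $\rho$. An *outcome* consists of the types, the samples and the procedure's random seed. The overall failure probability is at most $\delta$.

Let $\xi=\log(p/q)$ on the support of $p$, so that $\xi\le\log\kappa$ by Lemma 2.1(i). The elementary inequality $e^{-v}-1+v\ge v^2/(2+v^+)$, together with $E_pe^{-\xi}\le1$, gives $E_p\xi^2\le(2+\log\kappa)\bar I$.

Put $x=16(2+\log\kappa)/\gamma^2$. Call a safe block *typical* if the sum of $\xi$ over its $N$ samples is at most $(1+\gamma)N\bar I+x$. By Chebyshev's inequality, a safe block is atypical with probability at most
$$\frac{(2+\log\kappa)N\bar I}{(\gamma N\bar I+x)^2}\le\frac{2+\log\kappa}{4\gamma x}=\frac\gamma{64}.$$
Let $\mathcal E$ be the event that the procedure succeeds, at most $4\rho K$ blocks are risky, and at most $\gamma K/16$ safe blocks are atypical. Two applications of Markov's inequality give $\Pr(\mathcal E)\ge1/4$. By Lemma 3.2, each outcome in $\mathcal E$ has at least $\gamma K/16$ stocked typical blocks and no stocked risky block.

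Take an outcome in $\mathcal E$ and one of its stocked typical blocks $r$. Change the type of $r$ to risky, keeping the samples and the seed. The returned policy is the same, and so are $\omega_1,\dots,\omega_r$. The new outcome has a stocked risky block and at most $4\rho K+1\le8\rho K$ risky blocks. By Lemma 3.2, it is a failure.

Moreover, $r$ is the first stocked risky block of the new outcome. Hence the new outcome determines both $r$ and the old outcome. Given the seed, the change multiplies the probability of the outcome by at least $\rho(1-\eta)^Ne^{-(1+\gamma)N\bar I-x}$. Summing over outcomes and blocks, averaging over the seed, and using (4), we get
$$\delta\ge\frac14\cdot\frac{\gamma K}{16}\cdot\rho\,e^{-(1+2\gamma)N\bar I-x}.$$
Substitute $K\ge\gamma\epsilon\sqrt T/(56\kappa)$ and take logarithms. □

For $k=1$, the myopic levels in these instances can be reached in every period with probability one. A planner who knows the distributions therefore faces $T$ separate newsvendor problems. The periods interact only through estimation errors.

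## 4. Approximating Rolling-Horizon Policies

**An overview of the algorithm.** Choose a penalty $\beta<b$. Replace each demand distribution in (1) by the empirical distribution of its $N$ samples, and return the resulting rolling-horizon levels $\hat R_t^\beta$. Hats denote quantities computed under the product of the empirical distributions.

We want $\hat R^\beta_t$ to lie between $R_t^{\beta'}$ and $R_t$ for some $\beta'<\beta$. Section 4.1 shows that levels in this interval are good, and bounds the cost of leaving it on either side. Section 4.2 bounds the probability of leaving it.

### 4.1 Perturbed Base-Stock Levels

**LEMMA 4.1** *Let $\beta=b/(1+\epsilon)$. If $R^\beta_t\le S_t\le R_t$ for each $t$, then $J(S)\le(1+\epsilon)J(R)$.*

PROOF. Run both policies on the same demands, so that $Y^S_t\le Y^R_t$. Let $w_t=(g_t^\beta)^+$ and $w_{T+1}=0$. Let $c_t=hF_t-\beta(1-F_t)$, the right-hand derivative of the one-period cost under the penalty $\beta$. For $y\ge R_t^\beta$, equation (1) and monotonicity in $e$ give
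$$w_t(y)\le c_t(y)+E\,w_{t+1}(y-D_t).$$
Integrate over $[Y_t^S,Y_t^R]$ and sum over $t$. Since $X_1^S=X_1^R$ and $w_t\ge0$,
$$J_\beta(S)-J_\beta(R)\le\sum_tE\Big[\int_{X_t^S}^{X_t^R}w_t-\int_{Y_t^S}^{Y_t^R}w_t\Big]\le\sum_tE\int_{X_t^S}^{Y_t^S}w_t.\tag{6}$$

If $X_t^S\le y<Y_t^S$, then $y<S_t\le R_t$. Every stopping rule started from $y$ therefore has $E[hL-bM]<0$. With $\epsilon'=\epsilon/(1+\epsilon)$ we have $hL-\beta M=(hL-bM)/(1+\epsilon)+\epsilon'hL$, and so
$$w_t(y)\le\epsilon'h\sum_{s\ge t}\Pr(D_{[t,s]}\le y).$$
By independence, the last expression in (6) is at most
$$\epsilon'h\sum_s\sum_{t\le s}E\big[(Y^S_t-D_{[t,s]})^+-(X^S_t-D_{[t,s]})^+\big]=\epsilon'h\sum_sE(Y^S_s-D_s)^+,$$
because the inner sum telescopes. Subtracting this quantity from $J_\beta(S)$ leaves exactly $J(S)/(1+\epsilon)$. Hence $J(S)/(1+\epsilon)\le J_\beta(R)\le J(R)$. □

Levels that are too low do limited harm.

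**LEMMA 4.2** *If $0\le S_t\le S'_t$ for each $t$, then $J(S)\le J(S')+b\sum_t(S'_t-S_t)$.*

PROOF. Fix the demands. The policy $S$ has no larger holding cost than $S'$. Let $v_t=Y_t^{S'}-Y_t^S$, and let $e_t\in[0,v_t]$ be the additional backlog of $S$ at the end of period $t$. The positive parts of the two ending inventories differ by $v_t-e_t$. Since the levels are nonnegative, only these positive parts affect the next period, and
$$v_{t+1}\le v_t-e_t+S'_{t+1}-S_{t+1}.$$
Also $v_1\le S_1'-S_1$. Summation gives $\sum_te_t\le\sum_t(S_t'-S_t)$. □

In contrast, a single level that is too high can multiply the cost by a factor of order $T$. The next lemma shows that few periods can be so sensitive. Fix $\theta\in(0,1)$ and define
$$u_t=\min\{y:F_t(y)\ge1-\theta\},\qquad\Delta_t=(u_t-R_t)^+,\qquad d_t=\sum_{s\ge t}E\min\big(\Delta_t,(u_t-D_{[t,s]})^+\big).$$

**LEMMA 4.3** *(i) If $0\le S_t\le u_t$ for each $t$, then $J(S)\le J(S\wedge R)+h\sum_td_t\,\mathbb 1(S_t>R_t)$.*

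*(ii) For every instance,*
$$\sum_t\sqrt{d_t}\le\Big(\sqrt{\kappa+1}+\sqrt{3\theta^{-1}\log T}\Big)\sqrt{\frac{T\,J(R)}{\theta m}}.$$

PROOF. (i) Raising the levels does not increase the backlog. The stock held at the end of period $s$ is $\max_{t\le s}(S_t-D_{[t,s]})^+$. In passing from $S\wedge R$ to $S$, term $t$ of this maximum changes only if $S_t>R_t$. It then grows by at most $\min(\Delta_t,(u_t-D_{[t,s]})^+)$. Now sum over $t$ and $s$.

(ii) Let $W_t=(u_t-D_t)^+$, $a_t=EW_t$ and $A=\sum_ta_t$. Since $\Pr(D_t\ge u_t)\ge\theta$, every $y$ satisfies
$$a_t\le E(y-D_t)^++(u_t-y)^+\le E(y-D_t)^++\theta^{-1}E(D_t-y)^+.$$
Hence $A\le J(R)/(\theta m)$. By (2), $F_t(R_t)\ge b/(b+kh)\ge1/\kappa$, so $\Delta_t\le\kappa a_t$. If $A=0$ then every $d_t$ is zero, so assume that $A>0$.

With $Q=D_{[t+1,s]}$, we have
$$\min\big(\Delta_t,(W_t-Q)^+\big)\le\Delta_t\mathbb 1(W_t>AT)+\frac A{T^2}+\int_{A/T^2}^{AT}\mathbb 1(Q<v<W_t)\,dv.$$
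The variables $Q$ and $W_t$ are independent, and $\Pr(W_t>v)\le(a_t/v)\mathbb 1(u_t>v)$. Taking expectations and summing over $s$ gives $d_t\le\Delta_t+A/T+a_t\tau_t$, where
$$\tau_t=\int_{A/T^2}^{AT}\mathbb 1(u_t>v)\sum_{s\ge t}\Pr(D_{[t+1,s]}<v)\,\frac{dv}v.$$

Fix $v$ and $s$, and list the periods $t\le s$ with $u_t>v$ as $t_0>t_1>\cdots$. The event $D_{[t_n+1,s]}<v$ requires $D_t<u_t$ in each of the periods $t_0,\dots,t_{n-1}$. Its probability is therefore at most $(1-\theta)^n$. Summing over $n$ and $s$, and integrating over $v$, gives $\sum_t\tau_t\le3\theta^{-1}T\log T$. By the Cauchy–Schwarz inequality,
$$\sum_t\sqrt{d_t}\le\sqrt{T(\kappa+1)A}+\sqrt{3\theta^{-1}AT\log T}.\qquad\square$$

### 4.2 Sampling Errors

The probability of overstocking has the same exponent as the one in Section 3.

**LEMMA 4.4** *If $\beta=b/(1+\epsilon)$, then $\Pr(\hat R_t^\beta>R_t)\le e^{-NI(\epsilon)}$.*

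PROOF. Write $I=I(\epsilon)$ and take $\lambda,\mu$ from Lemma 2.1(iii). We claim that every possible result $(L,M)$ of the stopping problem satisfies
$$e^{I-\mu(hL-\beta M)}\le1-\lambda(hL-bM).\tag{7}$$
The lemma covers $(0,1)$, $(1,0)$ and $(k,0)$. Convexity then covers $(l,0)$ for $1\le l\le k$. For $(l,1)$ with $l\ge1$, we use $I\ge0$ to get
$$e^{I-\mu(hl-\beta)}\le e^{I-\mu hl}e^{I+\mu\beta}\le(1-\lambda hl)(1+\lambda b)\le1-\lambda(hl-b).$$

Fix a stopping rule that attains $g_t^b(R_t)\ge0$. Let $Z=hL-\beta M$ under this rule, viewed as a function of the demands in the window. By (7), $Ee^{-\mu Z}\le e^{-I}$. If $\hat R_t^\beta>R_t$, then $\hat EZ\le\hat g_t^\beta(R_t)<0$.

Permuting the samples of each period in a fixed way arranges them into $N$ independent demand paths. The quantity $\hat EZ$ is the average, over all such arrangements, of the mean of $Z$ on the $N$ paths. By Jensen's inequality, $Ee^{-N\mu\hat EZ}\le(Ee^{-\mu Z})^N\le e^{-NI}$. Markov's inequality completes the proof. □

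For understocking, a bound of the right order is enough.

**LEMMA 4.5** *Let $0<\alpha\le1$, $\beta'\ge b/2$ and $(1+\alpha)\beta'\le\beta\le b$. Then*
$$\Pr(\hat R_t^\beta<R_t^{\beta'})\le\frac{33\kappa^2}\alpha\exp\Big(-\frac{N\alpha^2}{192\kappa}\Big).$$

PROOF. Let $e=\min(t+k-1,T)$, $G_s=g^{\beta'}_{s,e}$ and $\hat G_s=\hat g^\beta_{s,e}$. Write $G_s(y)=E\varphi_s(y-D_s)$, where $\varphi_s(v)=-\beta'$ for $v<0$ and $\varphi_s(v)=h+G_{s+1}(v)^+$ for $v\ge0$. Each $\varphi_s$ is deterministic and nondecreasing, with values in $[-b,kh]$. Set
$$\lambda=\frac\alpha{8(b+kh)},\qquad\sigma=\frac{\alpha m}8,\qquad\Phi(v)=\frac{1+\alpha/2}\lambda\log(1+\lambda v).$$
On $[-b,kh]$ we have $1+\alpha/4\le\Phi'\le1+3\alpha/4$. Thus
$$-\beta\le\Phi(-\beta')-\sigma,\qquad h+\Phi(w)\le\Phi(h+w)-\sigma\quad(0\le w\le(k-1)h).\tag{8}$$
Suppose that, for all $s\in[t,e]$ and all $y$,
$$\hat E\,\Phi(\varphi_s(y-D_s))\le\Phi(G_s(y))+\sigma.\tag{9}$$
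If $\hat G_{s+1}\le\Phi(G_{s+1})$, then (1), (8) and (9) give $\hat G_s\le\Phi(G_s)$. By induction from $s=e+1$, the function $\hat G_t$ is negative wherever $G_t$ is negative. Hence $\hat R_t^\beta\ge R_t^{\beta'}$.

It remains to bound the probability that (9) fails. Fix $s$ and $y$. The product of $1+\lambda\varphi_s(y-D_s)$ over the $N$ samples has mean $(1+\lambda G_s(y))^N$. By Markov's inequality, the left-hand side of (9) exceeds $\Phi(G_s(y))+\sigma/2$ with probability at most
$$\zeta=e^{-N\lambda\sigma/3}=e^{-N\alpha^2/(192\kappa)}.$$

Split the line into at most $33\kappa/\alpha$ intervals, on each of which $\Phi(G_s)$ varies by at most $\sigma/2$. Let $v$ be its supremum on one such interval. If (9) fails there, its left-hand side exceeds $v+\sigma/2$ at some $y$ in the interval. These events increase with $y$ and each has probability at most $\zeta$, so their union has probability at most $\zeta$. Now sum over the intervals and over the at most $k\le\kappa$ periods. □

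### 4.3 The Number of Samples

**THEOREM 4.1** *For $0<\epsilon\le1$, $0<\delta<1$ and $k\le T$, the algorithm with $\beta=b/(1+\epsilon/2)$ succeeds with probability at least $1-\delta$ if*
$$N\ge\frac{1728\,\kappa}{\epsilon^2}\log\frac{100\kappa^2T}{\epsilon\delta}.$$
*Moreover, there is an absolute constant $C$ such that, for $\epsilon\le1/8$, $\delta\le1/4$ and $T\ge(\kappa/\epsilon)^C$,*
$$\frac\kappa{C\epsilon^2}\log\frac T\delta\le N^*\le\frac{C\kappa}{\epsilon^2}\log\frac T\delta.$$

PROOF. Apply Lemma 4.5 with $\beta'=b/(1+\epsilon)$ and $\alpha=\epsilon/3$. Apply Lemma 4.4 with $I(\epsilon/2)\ge\epsilon^2/(96\kappa)$. The probability that some level falls outside $[R_t^{\beta'},R_t]$ is at most $(100\kappa^2T/\epsilon)e^{-N\epsilon^2/(1728\kappa)}$. Lemma 4.1 gives the first claim, and hence the upper bound on $N^*$.

For the lower bound, use Theorem 3.1 with $\gamma=1$ and $\mathcal L=\{0,1,k\}$. Then $\bar\epsilon\le4\epsilon\le1/2$, so $I(\bar\epsilon)\le64\epsilon^2/\kappa$. □

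The proof above asks every level to be correct. To obtain the exact constant, we allow some of them to be wrong.

**THEOREM 4.2** *Fix $h,b,k$, $0<\epsilon\le1$ and $0<\delta\le1/4$. Then*
$$\frac1{2I((1+1/k)\epsilon)}\le\liminf_{T\to\infty}\frac{N^*}{\log T}\le\limsup_{T\to\infty}\frac{N^*}{\log T}\le\frac1{2I(\epsilon)}.$$
*If $k=1$, $b\le h$, or $b\ge(1+\epsilon)kh$, then $N^*/\log T\to1/(2I(\epsilon))$. In these cases $I(\epsilon)$ is given by (3), with $j=k$ if $b\le h$ and $j=1$ otherwise.*

PROOF. For the lower bounds, let $T\to\infty$ and then $\gamma\to0$ in Theorem 3.1. Use $\mathcal L=\{0,1,k\}$ in general, and the two-point set from Lemma 2.1(iv) in the listed cases.

For the upper bound, fix $0<\epsilon_1<\epsilon_2<\epsilon$ and $\gamma>0$. Put
$$I_1=I(\epsilon_1),\qquad N=\Big\lceil\frac{(1+\gamma)\log T}{2I_1}\Big\rceil,\qquad\hat R=\hat R^{b/(1+\epsilon_1)},\qquad R'=R^{b/(1+\epsilon_2)}.$$
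All asymptotic estimates below are uniform over the demand distributions.

Choose $\theta$ so that $2\theta^{1/\kappa}\le e^{-4I_1}$. By (2), the event $\hat R_t>u_t$ requires more than $N/\kappa$ samples of $D_t$ to exceed $u_t$. Its probability is at most $2^N\theta^{N/\kappa}\le T^{-2}$. Thus, with probability at least $1-1/T$, we have $\hat R_t\le u_t$ for every $t$.

On this event, pass from $\hat R$ to $\hat R\wedge R$, and then to $(\hat R\wedge R)\vee R'$. Lemmas 4.3(i), 4.2 and 4.1 give
$$J(\hat R)\le(1+\epsilon_2)J(R)+hB_++bB_-,\tag{10}$$
where $B_+=\sum_td_t\mathbb 1(\hat R_t>R_t)$ and $B_-=\sum_t(R'_t-\hat R_t)^+$.

By Lemmas 4.4 and 4.3(ii),
$$E\sqrt{B_+}\le e^{-NI_1}\sum_t\sqrt{d_t}=O\big(T^{-\gamma/2}\sqrt{\log T}\big)\sqrt{J(R)}.$$

Next let $\zeta_N$ be the bound of Lemma 4.5 with $\alpha=(\epsilon_2-\epsilon_1)/(1+\epsilon_1)$. It decays exponentially in $N$. If $N\ge4\kappa$, then by (2) the event $\hat R_t\le y$ requires at least two samples of $D_t$ to be at most $y$. For $y<R_t'$, this gives
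$$\Pr(\hat R_t\le y)\le\min\big(\zeta_N,N^2F_t(y)^2\big)\le N\sqrt{\zeta_N}\,F_t(y).$$
Integrating over $y<R'_t$ and using $R_t'\le Y_t^R$, we obtain
$$EB_-\le N\sqrt{\zeta_N}\sum_tE(R_t'-D_t)^+\le N\sqrt{\zeta_N}\,J(R)/h=o(1)\,J(R).$$

By Markov's inequality, the last two terms of (10) total at most $(\epsilon-\epsilon_2)J(R)$ with probability $1-o(1)$. (If $J(R)=0$, they vanish almost surely.) Hence $\limsup N^*/\log T\le(1+\gamma)/(2I(\epsilon_1))$. Finally, let $\gamma\to0$ and $\epsilon_1\to\epsilon$. □

As an example, take the myopic policy with $h=b$ and $\epsilon=0.1$. The coefficient of $\log T$ in [11] is 7200, and the best possible coefficient is about 441.

For $k\ge2$ and $h<b<(1+\epsilon)kh$, we have not determined the exact coefficient. By Lemma 2.1(ii), the ratio between the two bounds in Theorem 4.2 tends to $(1+1/k)^2$ as $\epsilon\to0$.

## 5. Properties of the Exponent

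In this section we prove Lemma 2.1. Write $z=z_b$ and $\mathcal Q=\{q:E_qz\ge0\}$.

PROOF OF (i). The feasible set is compact and shrinks as $\epsilon$ grows. The divergence is lower semicontinuous and is finite at some feasible pair. This gives attainment, finiteness, monotonicity and lower semicontinuity in $\epsilon$. A minimizing pair has $p(0)>0$, and hence $q(0)>0$. Mixing a little of the point mass at 0 into $p$ makes its constraint strict and changes the divergence continuously. This gives upper semicontinuity.

Optimality of $q$ in the direction of any $u\in\mathcal Q$ gives
$$\sum_{l:\,p(l)>0}u(l)\,p(l)/q(l)\le1.$$
Taking $u$ to be the point mass at $l>0$ shows that $p(l)\le q(l)$. Taking $u(0)=h/(b+h)\ge1/\kappa$, with the remaining mass on a positive point, shows that $p(0)\le\kappa q(0)$. □

PROOF OF (ii). Let $(p,q)$ be a minimizing pair, and let $\Gamma=E_qz-E_pz\ge-E_pz$. Taylor's theorem gives $\mathrm{KL}(p\|q)\ge\sum(p-q)^2/(2\max(p,q))$. By the Cauchy–Schwarz inequality,
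$$\Gamma^2\le2I(\epsilon)\sum_l\max(p(l),q(l))\,z(l)^2.\tag{11}$$
For $\epsilon\le1$, the constraint on $p$ gives $\Gamma\ge(\epsilon/3)E_p|z|\ge\epsilon m/3$. Since $p(l)\le q(l)$ for $l>0$, we also have $\sum\max(p,q)|z|\le E_p|z|+\Gamma\le4\Gamma/\epsilon$. Now (11) yields
$$I(\epsilon)\ge\frac{\epsilon\Gamma}{8(b+kh)}\ge\frac{\epsilon^2}{24\kappa}.$$

Next consider the distributions $q$ with $E_qz=0$. For these, $c=hE_ql=bq(0)$ ranges over $[bh/(b+h),\,bkh/(b+kh)]$. The identity $(z-h)(z-kh)=(b+h)(b+kh)\mathbb 1(l=0)$ gives
$$E_qz^2=ac-kh^2,\qquad a=(b+h)(b+kh)/b.$$
Thus $E_qz^2/c^2$ is maximized at the point of this range nearest to $2kh^2/a$, and its maximum is $V$. In each of the three cases, $V\ge\kappa/4$ and the maximizer satisfies $E_qz^2/c\ge(b+kh)/2$.

For the maximizer $q$, let $p=(1-\lambda z)q$ with $\lambda=\epsilon c/E_qz^2$. This is a distribution if $\epsilon\le1/2$. It is feasible because $E_pz=-\epsilon c$ and $hE_pl\le c$. Moreover,
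$$\mathrm{KL}(p\|q)\le\lambda^2E_qz^2=\epsilon^2/V\le4\epsilon^2/\kappa,$$
and $\mathrm{KL}(p\|q)\sim\epsilon^2/(2V)$ as $\epsilon\to0$.

Conversely, every limit point of minimizing pairs as $\epsilon\to0$ has $p=q$ and $E_qz=0$. Using $\Gamma\ge\epsilon hE_pl$ in (11), we conclude that $\liminf I(\epsilon)/\epsilon^2\ge1/(2V)$. □

PROOF OF (iii). We use the standard variational identity on a finite set (see [4, Section 2.1]):
$$\exp\big(-\min\{\mathrm{KL}(p\|q):E_pz_\beta\le0\}\big)=\inf_{\mu\ge0}E_qe^{-\mu z_\beta}.$$
Maximize over $q\in\mathcal Q$. The expectation is linear in $q$ and convex in $\mu$, and $\mathcal Q$ is compact and convex. The minimax theorem therefore gives
$$e^{-I(\epsilon)}=\inf_{\mu\ge0}\max_{q\in\mathcal Q}E_qe^{-\mu z_\beta}.$$
The infimum is attained, because the maximum is continuous in $\mu$ and tends to infinity with $\mu$. For a minimizing $\mu$, linear programming duality supplies $\lambda\ge0$ with $e^{I(\epsilon)-\mu z_\beta(l)}+\lambda z(l)\le1$ for each $l$. □

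PROOF OF (iv). On $\{0,j\}$ the constraints are $p(j)\le\beta/(\beta+jh)$ and $q(j)\ge b/(b+jh)$. Both are tight at the minimum, which gives (3). Now define
$$\lambda=\frac{b-\beta}{b(\beta+jh)},\qquad\mu=\frac{\log(1+\epsilon)}{\beta+jh},\qquad f(v)=\log(1-\lambda v)+\mu v.$$
Substitution shows that $f(jh)=\log(1+\lambda b)-\mu\beta=I_{\{0,j\}}(\epsilon)$.

Suppose that $f(lh)\ge f(jh)$ for $l\in\{1,k\}$. Then $\log(1-\lambda z)\ge I_{\{0,j\}}(\epsilon)-\mu z_\beta$ on $\{0,1,k\}$. By Jensen's inequality, every feasible pair on $\{0,1,k\}$ satisfies
$$\mathrm{KL}(p\|q)\ge E_p\log(1-\lambda z)-\log E_q(1-\lambda z)\ge I_{\{0,j\}}(\epsilon).$$
It remains to verify the supposition.

*Case 1: $kh\le\beta$ and $j=1$.* Since $f$ is concave and $h\le kh\le\beta$, it suffices to show that $f(\beta)\ge f(h)$. With $x=\beta/(\beta+h)\in[1/2,1]$ and $\epsilon'=\epsilon/(1+\epsilon)$,
$$f(\beta)-f(h)=\log\frac{1-\epsilon'x}{1-\epsilon'(1-x)}+(2x-1)\log(1+\epsilon).$$

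*Case 2: $b\le h$ and $j=k$.* Since $b\le h\le kh$, it suffices to show that $f(b)\ge f(kh)$. With $x=\beta/(\beta+kh)\in[0,1/(2+\epsilon)]$,
$$f(b)-f(kh)=(2+\epsilon)x\log(1+\epsilon)-\log\frac{1+\epsilon x}{1-\epsilon x}.$$

In each case the expression is concave in $x$ on the stated interval and vanishes at both endpoints. It is therefore nonnegative. □
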